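\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\hat{\widehat}
\def\tilde{\widetilde}
\def\R{\mathbb{R}}
\def\calA{\mathcal{A}}
\def\calE{\mathcal{E}}
\def\var{\mathrm{var}}
\def\cov{\mathrm{cov}}

\begin{document}

\title{\bf Profile Likelihood with a Crude Bandwidth:\\
Classifying the Analytic Concave Models Whose Trimmed Score Has No Incidental-Parameter Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A two-stage bandwidth selector for semiparametric regression starts from a profile likelihood estimator computed with only a few observations in each window. We determine the likelihoods for which this causes no bias. The response lies in an arbitrary space, and its law depends on an unrestricted real index $\theta=a(U)+Z\beta$. The log-likelihood is analytic and strictly concave in $\theta$ and satisfies an exponential moment condition; no exponential-family structure is assumed. We fit $a$ by a constant on disjoint windows and trim, however mildly, the windows with extreme fits. The profile score is then unbiased for all window sizes and designs if and only if the score, evaluated at any fixed distance from the true $\theta$, either has a law free of $\theta$ or is distributed as a L\'evy process at a random time $We^{c\theta}$. For real responses with a strictly increasing score, this leaves only the location families and the Poisson and compound Poisson--gamma models with log link, up to a monotone transformation. The proof rests on a closed formula for every term in the expansion of the bias, and we show that no fixed number of terms would suffice. Without trimming, the listed models give root-$n$ consistent estimators from two observations per window, and we prove a partial converse.
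\end{abstract}

\noindent{\bf Short title}: Profile Likelihood with a Crude Bandwidth

\section{Introduction}

In a semiparametric regression, one bandwidth has to serve both a regression coefficient and an unknown function. Bickel and Kwon (2001) asked how it should be chosen. Fan and Zhang (2005, Section 6) proposed to estimate the coefficient first, by profile likelihood with a very small bandwidth, and then to hold it fixed while minimizing an estimate of prediction error. The appeal is that the pilot step needs no tuning. Fan and Zhang expected the pilot to be root-$n$ consistent in most models, and supported this with the partially linear model, where two points per window suffice (Yatchew 1997). This leaves a basic question: for which likelihoods is a crude bandwidth harmless?

With a bounded number of observations per window, the local levels are incidental parameters in the sense of Neyman and Scott (1948). The question thus asks which regression models escape their problem. Knowledge of this has accumulated model by model. The slope is consistently estimated in linear and Poisson regression (see Lancaster 2000), and a symmetry argument covers location models. In logistic regression with pairs, the estimator converges to twice the true slope (see Abrevaya 1997). Greene (2004) studied further models by simulation, and Dhaene and Jochmans (2024) calculated the bias of the profile score in a range of examples. The closest uniqueness result that we know is that of Weidner and Zylkin (2021), who single out the Poisson estimator within a class of pseudo-likelihood estimators of an exponential mean when the variance is left unspecified. For general likelihoods, the bias has been expanded to first order (McCullagh and Tibshirani 1990; Hahn and Newey 2004) and second order (Schumann 2023), and can be removed to any given order by changing the estimating equation (Bonhomme, Jochmans and Weidner 2024). These results do not say which likelihoods have no bias to begin with.

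We give a classification that assumes nothing about the form of the likelihood or the sample space. It requires an index ranging over the real line, an analytic and strictly concave log-likelihood, and an exponential moment. The estimator uses local-constant fits on disjoint windows, and gives reduced weight to windows whose fit is extreme. There turn out to be exactly two ways of avoiding bias. Either changing the index leaves the law of the score unchanged, or it acts on that law like multiplying the sample size by an exponential factor. If the response is real and the score is strictly increasing in it, the first case forces a location family. The second forces an exponential family, and in fact a Poisson or compound Poisson--gamma model with log link. In this class, the Poisson model is therefore the only discrete model without bias, and location families are the only continuous ones.

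The main tool is a closed formula for all the coefficients in the expansion of the bias. They are the diagonal Taylor coefficients of an expression in the cumulant generating function of the score, after a change of coordinates. Its derivation begins with the change of variables used to find the density of an M-estimator (Skovgaard 1990). We then show that the coefficients all vanish only if the generating functions at different values of the index are functions of one another. This step resembles the problem of vanishing constant terms in powers of a Laurent polynomial (Duistermaat and van der Kallen 1998), although our proof is elementary.

Trimming is needed only for the necessity half of the classification. It may be confined to fits arbitrarily far from the truth, as happens when the local estimate is sought in a bounded interval. For the estimator with no trimming at all, we prove sufficiency and two necessary conditions, which already exclude every model in our class with finitely many outcomes. We do not obtain a full classification in that case, and we do not study the second stage of the bandwidth selector.

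Section \ref{s2} defines the estimator and gives the bias formula. Section \ref{s3} contains the classification, and Section \ref{s4} draws the consequences for the pilot bandwidth. The conditions are stated in full in the Appendix, together with the proofs.

\section{Profile Likelihood with a Crude Bandwidth}\label{s2}

Let $\{P_\theta:\theta\in\R\}$ be distributions on an arbitrary sample space with positive densities $p(y;\theta)$. Write
\[
\xi(y;\theta)=\partial_\theta\ln p(y;\theta),\qquad I(\theta)=E_\theta\{\xi(Y;\theta)^2\}
\]
for the score and the information. Primes on $\xi$ denote derivatives in $\theta$. Condition (A) in the Appendix asks that $\xi'<0$ and that $\xi$ be analytic in $\theta$, with an envelope having an exponential moment. It holds for canonical exponential families with parameter space $\R$. It also holds for the binary and ordered logit and probit models, the Tobit model, and the gamma and negative binomial models with log link, with any other parameters held fixed.

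\subsection{The Pilot Estimator}

The responses $Y_1,\ldots,Y_n$ are independent, and $Y_i$ has law $P_{\theta_i}$ with
\begin{equation}\label{model}
\theta_i=a(U_i)+Z_i\beta .
\end{equation}
Sort the data by $U_i$ and cut them into disjoint windows of $k$ observations, so that the bandwidth is of order $k/n$. Consider one window, with observations labelled $1,\ldots,k$. For a trial slope $b$, the local maximum likelihood estimate $\hat a(b)$ solves $\sum_i\xi(Y_i;\hat a(b)+Z_ib)=0$. The window contributes the profile score
\begin{equation}\label{psi}
\psi(b)=g(\hat a(b))\sum_{i=1}^k Z_i\,\xi(Y_i;\hat a(b)+Z_ib),
\end{equation}
where $g$ is a weight function. This and all similar expressions are zero if the root does not exist. The pilot $\hat\beta$ solves $\Psi_n(b)=0$, where $n\Psi_n$ is the sum of (\ref{psi}) over the windows.

The choice $g\equiv1$ gives ordinary profile likelihood. We call $g$ a \textsl{trimming function} if it is infinitely differentiable, takes values in $[0,1]$, equals one on a nonempty open interval $\calA$, and is not identically one. The interval $\calA$ is meant to contain the true values of $a$, and it can be as wide as we please.

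\subsection{The Bias to All Orders}

Suppose that $a(\cdot)$ equals a constant $a$ on the window. Put
\[
\xi_i(v)=\xi(Y_i;\theta_i+v),\qquad S(v)=\sum_{i=1}^k\xi_i(v),
\]
and let $\hat v=\hat a(\beta)-a$ be the root of $S$. Then
\begin{equation}\label{bias}
E\psi(\beta)=\sum_{i=1}^kZ_iB_i,\qquad B_i=E\{g(a+\hat v)\,\xi_i(\hat v)\},\qquad \sum_{i=1}^kB_i=0 .
\end{equation}
We regard $B_i$ as a function of $a,\theta_1,\ldots,\theta_k$.

Define the cumulant generating function of the displaced score,
\[
\Lambda_\theta(s,v)=\ln E_\theta\exp\{s\,\xi(Y;\theta+v)\},\qquad J_\theta(s,v)=\Lambda_\theta(s,v)/s .
\]
Both functions are analytic near the origin, and $J_\theta$ begins with the linear term $I(\theta)(s/2-v)$. We can therefore replace the coordinate $v$ by
\begin{equation}\label{coord}
w=J(s,v)\equiv k^{-1}\sum_{j=1}^kJ_{\theta_j}(s,v).
\end{equation}
Let $v=V(s,w)$ be the inverse, and let $G_i(s,w)=J_{\theta_i}(s,V(s,w))$. We write $[s^rw^r]F$ for the Taylor coefficient of $s^rw^r$ in $F$.

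\begin{proposition}\label{p1}
Assume condition $(A)$, and let $g$ be bounded and infinitely differentiable. For every $R\ge0$,
\begin{equation}\label{formula}
B_i=\sum_{r=0}^R\frac{(-1)^r\,r!}{k^r}\,[s^rw^r]\Big\{g(a+V)\,\big(G_i+s\,\partial_sG_i-w\,\partial_wG_i\big)\Big\}+O(k^{-R-1}),
\end{equation}
uniformly in $i$ and in $a,\theta_1,\ldots,\theta_k$ ranging over a compact interval. If $g=1$ near $a$, the coefficient of $k^{-r}$ reduces to $(-1)^rr!\,[s^rw^r]G_i$.
\end{proposition}

No continuity of the response is required. When $g=1$ near $a$, the first term is the familiar one of McCullagh and Tibshirani (1990):
\begin{equation}\label{first}
B_i=-\frac{I(\theta_i)\{\lambda(\theta_i)-\bar\lambda\}}{2\sum_jI(\theta_j)}+O(k^{-2}),\qquad
\lambda(\theta)=\frac{E_\theta(\xi^3+\xi\xi')}{I(\theta)},
\end{equation}
where $\bar\lambda$ averages the $\lambda(\theta_j)$ with weights $I(\theta_j)$.

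\section{Models Free of Incidental-Parameter Bias}\label{s3}

\subsection{General Responses}

\begin{definition}
The family is \textsl{pivotal} if, for every $v$, the law of $\xi(Y;\theta+v)$ under $P_\theta$ does not depend on $\theta$. It is of \textsl{L\'evy type} if there are a constant $c\ne0$, a random variable $W\ge0$ with mean one, and for each $v$ a L\'evy process $L_v$ independent of $W$, such that under $P_\theta$
\begin{equation}\label{levy}
\xi(Y;\theta+v)\ \overset{d}{=}\ L_v(We^{c\theta})\qquad\text{for all }\theta,v\in\R .
\end{equation}
Here $W$ and each $L_v(1)$ are required to have finite moment generating functions near zero.
\end{definition}

A window has \textsl{two levels} if its $\theta_i$ take exactly two values. Our main result is the following.

\begin{proposition}\label{p2}
Assume condition $(A)$, and fix any trimming function $g$. The following statements are equivalent.
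\begin{itemize}
\item[$(a)$] $E\psi(\beta)=0$ for every $k\ge2$, all $Z_1,\ldots,Z_k$ and $\beta$, and every $a\in\calA$.
\item[$(b)$] For every $a\in\R$ and every two-level window, replicating the window gives $B_i=O(k^{-r})$ for all $r$ as $k\to\infty$.
\item[$(c)$] In every window, $E\{\xi_i(\hat v)\mid\hat v\}=0$ for each $i$.
\item[$(d)$] The family is pivotal or of L\'evy type.
\end{itemize}
\end{proposition}

The answer is thus the same for all trimming functions. Moreover, if the bias always decays faster than every power of $k$, then it is exactly zero, already for $k=2$. By $(c)$, the models in $(d)$ have an unbiased profile score for every bounded weight, including $g\equiv1$. The proof also shows that $(a)$ and $(d)$ remain equivalent when $g$ is the indicator of a bounded open interval $\calA$.

Both types contain many models that are not exponential families. The following are examples whenever they satisfy condition (A).
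\begin{itemize}
\item Vector responses $Y=\theta e+\varepsilon$, with a fixed vector $e$ and any dependence among the coordinates of $\varepsilon$, form a pivotal family.
\item Let $Y$ record a Poisson number of events with mean $e^{c\theta}$, together with independent marks $\theta+\varepsilon_l$, where $\varepsilon_l$ has density $f$. One may think of the number and the log sizes of insurance claims. Then
\[
\xi(Y;\theta+v)=\sum_l\{c-(f'/f)(\varepsilon_l-v)\}-c\,e^{cv}e^{c\theta}.
\]
This is a compound Poisson process with drift at time $e^{c\theta}$, so (\ref{levy}) holds with $W=1$.
\item If the mean number of events is multiplied by an observed random exposure $W$ of mean one, whose law is free of $\theta$, then (\ref{levy}) holds with that $W$. Hence $W$ cannot be dropped from the definition.
\end{itemize}

\subsection{Real Responses}

For a real response with monotone likelihood ratio, the two types can be listed explicitly. Recall that the Tweedie distributions are the natural exponential families with variance $\phi\mu^p$ at mean $\mu$. They are scaled Poisson for $p=1$, and Poisson sums of gamma variables for $1<p<2$ (J{\o}rgensen 1987).

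\begin{proposition}\label{p3}
Assume condition $(A)$. Suppose that $Y$ is real and that $\xi(y;\theta)$ is strictly increasing in $y$ for each $\theta$. The statements of Proposition \ref{p2} hold if and only if there is a monotone function $\tau$, one-to-one outside a null set, such that one of the following holds.
\begin{itemize}
\item[$(i)$] The law of $\tau(Y)-\theta$ does not depend on $\theta$.
\item[$(ii)$] $\tau(Y)$ has a Tweedie distribution with fixed $\phi$ and fixed $p\in[1,2)$, and $\ln\mu$ is a nonconstant affine function of $\theta$.
\end{itemize}
If $Y$ is discrete, only the Poisson model with log link is possible. If $Y$ has no atoms, only $(i)$ is possible.
\end{proposition}

The normal linear model falls under $(i)$, as do gamma and Weibull regression with log link and known shape. In case $(ii)$, the existence of a sufficient statistic of exponential-family form is part of the conclusion.

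\subsection{Why All Orders Are Needed}

No fixed number of terms in (\ref{formula}) could decide whether $(d)$ holds. Let $L\ge6$ be even, and let $Y=(\varphi,X_1,X_2)$, where $\varphi$ is uniform on $\{2\pi l/L:1\le l\le L\}$ and, successively,
\[
X_1\sim N(\sin(\theta+\varphi),1),\qquad X_2\sim N(\theta,(2+X_1^2)^{-1}).
\]
The score is $\{X_1-\sin(\theta+\varphi)\}\cos(\theta+\varphi)+(2+X_1^2)(X_2-\theta)$. Its derivative is at most $|X_1|-1-X_1^2<0$, and condition (A) holds.

Given $\varphi$, the $j$th moment of $\xi(Y;\theta+v)$ is a trigonometric polynomial in $\theta+\varphi$ of degree at most $2j$. After averaging over $\varphi$, it is free of $\theta$ if $2j<L$. The coefficient of $k^{-r}$ in (\ref{formula}) involves only moments of order up to $2r+1$, and it is zero when these are free of $\theta$. It therefore vanishes whenever $4r+2<L$.

Nevertheless $(d)$ fails. The information is constant, whereas (\ref{levy}) gives $I(\theta)=I(0)e^{c\theta}$. For $j=L/2$, the $j$th moment divided by $(-v)^j$ tends to $E_\theta(2+X_1^2)^j$ as $v\to\infty$. This limit contains $\cos L\theta$ with a nonzero coefficient, so the family is not pivotal either.

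\section{Choice of the Pilot Bandwidth}\label{s4}

We return to model (\ref{model}). Condition (B) in the Appendix specifies equispaced $U_i$, a Lipschitz function $a$, and bounded $Z_i$ that vary within windows. We call the pilot root-$n$ consistent if $\Psi_n$ has a root within $O_P(n^{-1/2})$ of $\beta$. We call it inconsistent if, with probability tending to one, $\Psi_n$ has no root in some fixed neighborhood of $\beta$. For $g\equiv1$ the function $\Psi_n$ is decreasing, so no choice among roots arises.

\subsection{Windows of Fixed Size}

\begin{proposition}\label{p4}
Assume condition $(A)$.
\begin{itemize}
\item[$(a)$] Suppose that the family is pivotal or of L\'evy type, that $k\ge2$ is fixed, and that condition $(B)$ holds. Then the untrimmed pilot is root-$n$ consistent. So is the trimmed pilot, provided that $\calA\supset[-A,A]$ for a sufficiently large $A$ not depending on $n$.
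\item[$(b)$] Suppose that the family is of neither type, and fix any trimming function. For infinitely many $k$ there is a model satisfying $(B)$, with constant $a\in\calA$ and two-valued $Z_i$, in which the pilot is inconsistent.
\end{itemize}
\end{proposition}

\subsection{Growing Windows and the Untrimmed Estimator}

Now take $g\equiv1$. Define the \textsl{order} $r_*$ of the family as the least $r$ for which $\sum_i\theta_i[s^rw^r]G_i\ne0$ in some window. Then $r_*\ge1$. If there is no such $r$, set $r_*=\infty$ and $k^{-r_*}=0$.

\begin{proposition}\label{p5}
Assume condition $(A)$, let $g\equiv1$, and let $\delta>0$.
\begin{itemize}
\item[$(a)$] If $(B)$ holds and $n^\delta\le k=O(n^{1/2})$, then $\hat\beta-\beta=O_P(n^{-1/2}+k^{-r_*})$.
\item[$(b)$] If $r_*<\infty$, there are a constant $a$, a slope $\beta$ and a periodic sequence $Z_i$ with the following properties, for $k$ a multiple of the period. The pilot is inconsistent for every large fixed $k$. If $n^\delta\le k=o(n^{1/(2r_*)})$, then $|\hat\beta-\beta|$ exceeds a positive multiple of $k^{-r_*}$ with probability tending to one.
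\item[$(c)$] $r_*=1$ if and only if the function $\lambda$ in $(\ref{first})$ is not constant. If $\lambda$ is constant and $\ln I$ is not affine, then $r_*=2$.
\end{itemize}
\end{proposition}

For a family of finite order, the critical window size for a root-$n$ consistent pilot is thus $n^{1/(2r_*)}$. Windows of size $n^{1/2}$ are always enough, in agreement with the theory for stratified and panel data (Sartori 2003; Hahn and Newey 2004). For a canonical exponential family on $\R$ we have $\lambda=I'/I$, so $r_*=1$ unless the family is normal or scaled Poisson. In particular, the pilot bandwidth of Fan and Zhang (2005) should be of order $n^{-1/2}$ in logistic regression, rather than $n^{-1}$.

Parts $(b)$ and $(c)$ are the partial converse for the untrimmed estimator: consistency for all fixed $k$ and all designs forces $\lambda$ to be constant and $I(\theta)=I(0)e^{c\theta}$. This excludes the Tobit and negative binomial models, whose information is bounded and not constant. It also excludes every family satisfying (A) that has finitely many outcomes. In such a family each $p(y;\cdot)$ is unimodal, so that $\int I^{1/2}d\theta\le2\sum_y\int|\partial_\theta p(y;\theta)^{1/2}|\,d\theta<\infty$.

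\begin{center}\bf\Large References\end{center}
\begin{description}
\item Abrevaya, J. (1997), ``The Equivalence of Two Estimators of the Fixed-Effects Logit Model,'' \textsl{Economics Letters}, 55, 41--43.
\item Bickel, P. J., and Kwon, J. (2001), ``Inference for Semiparametric Models: Some Questions and an Answer'' (with discussion), \textsl{Statistica Sinica}, 11, 863--960.
\item Bonhomme, S., Jochmans, K., and Weidner, M. (2024), ``A Neyman-Orthogonalization Approach to the Incidental Parameter Problem in Likelihood Models,'' arXiv:2412.10304, revised 2026.
\item Dhaene, G., and Jochmans, K. (2024), ``Profile-Score Adjustments for Incidental-Parameter Problems,'' working paper.
\item Duistermaat, J. J., and van der Kallen, W. (1998), ``Constant Terms in Powers of a Laurent Polynomial,'' \textsl{Indag. Math.}, 9, 221--231.
\item Fan, J., and Zhang, C. (2005), ``Assessing Prediction Error of Nonparametric Regression and Classification under Bregman Divergence,'' arXiv:math/0506028.
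\item Feller, W. (1971), \textsl{An Introduction to Probability Theory and Its Applications}, Vol. II (2nd ed.), New York: Wiley.
\item Greene, W. (2004), ``The Behaviour of the Maximum Likelihood Estimator of Limited Dependent Variable Models in the Presence of Fixed Effects,'' \textsl{Econometrics J.}, 7, 98--119.
\item Hahn, J., and Newey, W. (2004), ``Jackknife and Analytical Bias Reduction for Nonlinear Panel Models,'' \textsl{Econometrica}, 72, 1295--1319.
\item J{\o}rgensen, B. (1987), ``Exponential Dispersion Models'' (with discussion), \textsl{J. R. Statist. Soc.}, Ser. B, 49, 127--162.
\item Lancaster, T. (2000), ``The Incidental Parameter Problem since 1948,'' \textsl{J. Econometrics}, 95, 391--413.
\item McCullagh, P., and Tibshirani, R. (1990), ``A Simple Method for the Adjustment of Profile Likelihoods,'' \textsl{J. R. Statist. Soc.}, Ser. B, 52, 325--344.
\item Milnor, J. (2006), \textsl{Dynamics in One Complex Variable} (3rd ed.), Princeton: Princeton University Press.
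\item Neyman, J., and Scott, E. L. (1948), ``Consistent Estimates Based on Partially Consistent Observations,'' \textsl{Econometrica}, 16, 1--32.
\item Sartori, N. (2003), ``Modified Profile Likelihoods in Models with Stratum Nuisance Parameters,'' \textsl{Biometrika}, 90, 533--549.
\item Schumann, M. (2023), ``Second-Order Bias Reduction for Nonlinear Panel Data Models with Fixed Effects Based on Expected Quantities,'' \textsl{Econometric Theory}, 39, 693--736.
\item Skovgaard, I. M. (1990), ``On the Density of Minimum Contrast Estimators,'' \textsl{Ann. Statist.}, 18, 779--789.
\item Weidner, M., and Zylkin, T. (2021), ``Bias and Consistency in Three-Way Gravity Models,'' \textsl{J. International Economics}, 132, 103513.
\item Yatchew, A. (1997), ``An Elementary Estimator of the Partial Linear Model,'' \textsl{Economics Letters}, 57, 135--143.
\end{description}

\setcounter{equation}{0}
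\renewcommand{\theequation}{A.\arabic{equation}}
\begin{center}\bf\Large Appendix: Proofs of Main Results\end{center}

\noindent{\bf Condition (A)}:
\begin{itemize}
\item[(A1)] $\xi'(y;\theta)<0$ for all $y$ and all $\theta\in\R$.
\item[(A2)] Every compact interval $\Theta_0$ has a complex neighborhood to which all the functions $\xi(y;\cdot)$ extend holomorphically, with $|\xi(y;\cdot)|\le M(y)$ there and $\sup_{\theta\in\Theta_0}E_\theta e^{\epsilon M(Y)}<\infty$ for some $\epsilon>0$.
\end{itemize}

\noindent{\bf Condition (B)}:
\begin{itemize}
\item[(B1)] $U_i=i/n$, $k$ divides $n$, and $a$ is Lipschitz continuous on $[0,1]$.
\item[(B2)] The $Z_i$ are nonrandom and uniformly bounded, and $\liminf n^{-1}\sum_{i=1}^n(Z_i-\bar Z_{(i)})^2>0$, where $\bar Z_{(i)}$ is the mean over the window containing $i$.
\end{itemize}

\noindent{\bf Notations}: We write $M_i=M(Y_i)$, for an interval $\Theta_0$ large enough for the argument at hand. For $\theta\in\Theta_0$ and small complex $t$, (A2) gives
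\begin{equation}\label{lr}
|p(y;\theta+t)/p(y;\theta)-1|\le|t|M(y)e^{|t|M(y)}.
\end{equation}
This justifies differentiation under the integral sign. It also shows that the $\chi^2$-divergence between $P_{\theta+t}$ and $P_\theta$ is $O(t^2)$. By (A1), the differences $\xi_i(\hat v)-\xi_i(0)$ have a common sign, so
\begin{equation}\label{dom}
\sum_{i=1}^k|\xi_i(\hat v)-\xi_i(0)|=|S(0)|
\end{equation}
whenever $\hat v$ exists. In particular, $\xi_i(\hat v)$ has moments of all orders.

For a formal power series $F(s,w)$, define
\[
\calE F=s\,\partial_sF-w\,\partial_wF,\qquad
\langle F\rangle=\sum_{r\ge0}(-1/k)^r\,r!\,[s^rw^r]F,
\]
the latter as a formal series in $1/k$. The monomials $s^rw^r$ are called \textsl{diagonal}. Comparing coefficients gives
\begin{equation}\label{rules}
\langle sF\rangle=-k^{-1}\langle\partial_wF\rangle,\qquad \langle wF\rangle=-k^{-1}\langle\partial_sF\rangle .
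\end{equation}

\subsection*{Proof of Proposition \ref{p1}}

We first show that an expansion exists for the root of $S(v)=kx$, uniformly in $x$. We then identify its coefficients by a Laplace transform in $x$. A term is called negligible if it is $O(k^{-q})$ for every $q$.

\medskip\noindent\textsl{Step 1: Localization.}
By (A2), there is $\rho>0$ such that each $\xi_j$ is holomorphic and bounded by $M_j$ on a neighborhood of the disc $|v|\le\rho$. Put $\bar S=S/k$, $m=E\bar S$, and $\Delta=\sup_{|v|\le\rho/2}|\bar S(v)-m(v)|$. Cauchy's formula bounds $\Delta$ by a multiple of the integral of $|\bar S-m|$ over $|v|=\rho$. Rosenthal's inequality then gives $E\Delta^q=O(k^{-q/2})$ for every $q$.

We have $m(0)=0$ and $m'(0)=-\bar I$, where $\bar I=k^{-1}\sum_jI(\theta_j)$. Fix $\delta\le\rho/8$ and $c_0>0$, uniformly over the windows, such that $|m'+\bar I|\le\bar I/2$ on the disc $|v|\le3\delta$ and $\bar I\delta>4c_0$. The event $\Omega=\{\Delta\le c_0\}$ fails with negligible probability. On $\Omega$, the root $\hat v$ exists and $|\hat v|<\delta/2$.

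Let $\gamma(v)$ be the product of $g(a+v)$ and a fixed smooth cutoff that equals one on $[-\delta/2,\delta/2]$ and is supported in $(-\delta,\delta)$. Let $v_x$ be the real root of $\bar S(v)=x$, and set
\[
A(x)=E\{\gamma(v_x)\xi_i(v_x)\}.
\]
By (\ref{dom}) and the Cauchy--Schwarz inequality, $B_i-A(0)$ is negligible.

\medskip\noindent\textsl{Step 2: Existence of the expansion.}
Let $x=m(v_0)$ with $v_0\in[-2\delta,2\delta]$. On the circle $|v-v_0|=\delta$ we have $|m(v)-x|>2c_0$. By Rouch\'e's theorem, for complex $t$ with $|t|\Delta\le2c_0$ the equation
\[
m(v)+t\{\bar S(v)-m(v)\}=x
\]
has a unique root $v(t)$ inside this circle, and $v(t)$ is holomorphic in $t$. On $\Omega$, uniqueness shows that $v(1)$ is real, so $v(1)=v_x$.

For $l\ge1$, the $l$th Taylor coefficient of $v(t)$ is at most $\delta(\Delta/2c_0)^l$ in modulus. By implicit differentiation, it is a polynomial in the variables $\Delta_j=(\bar S-m)^{(j)}(v_0)$, with bounded coefficients that are determined by $m$ and continuous in $v_0$. Insert this series into the Taylor expansion of $\gamma\xi_i$ about $v_0$, and truncate at degree $2R+1$. On $\Omega$, this expresses $\gamma(v_x)\xi_i(v_x)$ as a finite linear combination of products $\xi_i^{(j)}(v_0)\Delta_{j_1}\cdots\Delta_{j_l}$, with an error $O(M_i\Delta^{2R+2})$. The error has expectation $O(k^{-R-1})$, and the complement of $\Omega$ contributes negligibly to both sides.

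The $\Delta_j$ have mean zero. A joint cumulant of $q\ge2$ of them is $k^{1-q}$ times an average over the empirical distribution $\pi$ of $\theta_1,\ldots,\theta_k$. A joint cumulant of $\xi_i^{(j)}(v_0)$ with $q$ of them is $k^{-q}$ times a function of $(\theta_i,v_0)$. Expressing moments by cumulants, we obtain
\begin{equation}\label{exist}
A(x)=\sum_{r=0}^Rk^{-r}A_r(x)+O(k^{-R-1})
\end{equation}
uniformly over the windows and over $x\in m([-2\delta,2\delta])$. The $A_r$ are continuous, vanish outside $m([-\delta,\delta])$, and depend on the window only through $(a,\theta_i,\pi)$.

For the remaining $x$, the event $\gamma(v_x)\ne0$ implies that $\Omega$ fails and that $|x|\le k^{-1}\sum_jM_j$. By (A2), these $x$ contribute negligibly to $\int e^{\sigma x}A(x)\,dx$ for each fixed real $\sigma$.

\medskip\noindent\textsl{Step 3: The coefficients.}
To find $A_r(0)$, we may replicate the window, so that $k\to\infty$ with $(a,\theta_i,\pi)$ fixed. Since $E(\xi_j'e^{s\xi_j})=\partial_vJ_{\theta_j}\,e^{\Lambda_{\theta_j}}$, independence gives
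\[
E\Big(\bar S'\,e^{\sum_js_j\xi_j}\Big)=k^{-1}\sum_j\partial_vJ_{\theta_j}(s_j,v)\,\exp\Big\{\sum_j\Lambda_{\theta_j}(s_j,v)\Big\}.
\]
Differentiate in $s_i$, and set every $s_j$ equal to $s=\sigma/k$. The change of variable $x=\bar S(v)$ yields
\begin{align*}
\int e^{\sigma x}A(x)\,dx&=-\int\gamma(v)\,E(\xi_i\bar S'e^{sS})\,dv\\
&=-\int\gamma(v)\big\{k^{-1}\partial_s\partial_vJ_{\theta_i}+\partial_vJ\,\partial_s\Lambda_{\theta_i}\big\}e^{\sigma J(s,v)}\,dv .
\end{align*}
For small real $s$, we have $\partial_vJ<0$ on $[-\delta,\delta]$. Substitute $w=J(s,v)$, and put $\tilde\gamma=\gamma(V)$, $G=G_i$, and $Q=(\partial_sJ_{\theta_i})(s,V)$. The integral becomes $\int F(s,w)e^{\sigma w}dw$, where
\[
F=\tilde\gamma\,(G+sQ+k^{-1}\partial_wQ).
\]
This function is smooth and has compact support in $w$. Expand it in powers of $s=\sigma/k$, and integrate by parts to replace each factor $\sigma$ by $-\partial_w$. Asymptotic expansions are unique, and a continuous function of compact support is determined by its Laplace transform. Comparison with (\ref{exist}) therefore gives $\sum_rk^{-r}A_r(0)=\langle F\rangle$.

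By (\ref{rules}), $\langle F\rangle=\langle\tilde\gamma G\rangle-k^{-1}\langle Q\,\partial_w\tilde\gamma\rangle$. The chain rule gives
\[
Q\,\partial_w\tilde\gamma=\partial_w\tilde\gamma\,\partial_sG-\partial_s\tilde\gamma\,\partial_wG
=\partial_w(\tilde\gamma\,\partial_sG)-\partial_s(\tilde\gamma\,\partial_wG).
\]
A second use of (\ref{rules}) shows that $\langle F\rangle=\langle\tilde\gamma(G+\calE G)\rangle$, which is (\ref{formula}). The last assertion holds because $\calE G$ has no diagonal terms.

\subsection*{Proof of Proposition \ref{p2}}

The following lemma is the central step.

\begin{lemma}\label{l1}
Assume $(A)$ and statement $(b)$ of Proposition \ref{p2}. For each $\theta$ there is a convergent power series $f_\theta$, with $f_\theta(0)=0$, such that $\Lambda_\theta=f_\theta(\Lambda_0)$ near the origin.
\end{lemma}

\noindent\textsl{Proof}: Let $\theta\ne0$. Use the coordinates $(s,w)$ with $w=J_0(s,v)$, so that $\Lambda_0=sw$. Put $D=J_\theta-J_0$ and $H=sD=\Lambda_\theta-\Lambda_0$. It suffices to show that $H$ has only diagonal terms.

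Consider windows with a rational proportion $\epsilon\in(0,1)$ of the observations at level $\theta$ and the rest at level $0$. Their coordinate (\ref{coord}) is $\tilde w=w+\epsilon D$. Let $\tilde\calE$ be the operator $\calE$ in the coordinates $(s,\tilde w)$. Observe that $\calE H$ is the Jacobian $\partial(H,sw)/\partial(s,w)$, and that $s\tilde w=sw+\epsilon H$. Hence $\tilde\calE H=\calE H/(1+\epsilon\,\partial_wD)$. For an observation at level $\theta$ we have $sG_i=s\tilde w+(1-\epsilon)H$, and so
\[
G_i+\tilde\calE G_i=s^{-1}\tilde\calE(sG_i)=(1-\epsilon)\,\frac{s^{-1}\calE H}{1+\epsilon\,\partial_wD}.
\]

By $(b)$, each coefficient in (\ref{formula}) vanishes for all $a\in\R$. Such a coefficient is a finite linear combination of the derivatives $g^{(j)}(a)$, with weights free of $a$. These derivatives are linearly independent functions. Otherwise $g$ would solve a linear differential equation with constant coefficients, and being analytic and equal to one on $\calA$, it would be identically one. Each weight is therefore zero. Putting $F_j=v^js^{-1}\calE H$, we conclude that $F_j/(1+\epsilon\,\partial_wD)$ has no diagonal terms in the coordinates $(s,\tilde w)$, for every $j\ge0$.

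The coefficients of this series are rational functions of $\epsilon$ without poles in $[0,1]$, so the diagonal ones vanish identically in $\epsilon$. Since $w=\tilde w-\epsilon D(s,\tilde w)+O(\epsilon^2)$, the series equals
\[
\{F_j-\epsilon\,\partial_w(DF_j)\}(s,\tilde w)+O(\epsilon^2).
\]
The terms of orders zero and one, together with (\ref{rules}), give
\begin{equation}\label{two}
\langle v^js^{-1}\calE H\rangle=0,\qquad\langle v^jH\,s^{-1}\calE H\rangle=0,\qquad j\ge0 .
\end{equation}

Let $H^\circ$ be $H$ with its diagonal terms removed. Then $\calE H=\calE H^\circ$, and multiplication by a series in $sw$ preserves the absence of diagonal terms. Thus (\ref{two}) also holds for $H^\circ$. Suppose that $H^\circ\ne0$, and let $P$ be its homogeneous part of lowest degree. The linear part of $v$ is $s/2-w/I(0)$. Taking the lowest degree in (\ref{two}), we find that the polynomials
\[
\{s/2-w/I(0)\}^j\,P^{\,l}\,s^{-1}\calE P,\qquad j\ge0,\quad l=0,1,
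\]
have no diagonal terms.

Now substitute $w=-I(0)/(2s)$. This sends exactly the diagonal monomials to constants. It turns $P$ into a nonconstant Laurent polynomial $q(s)$, turns $s^{-1}\calE P$ into $q'(s)$, and turns $s/2-w/I(0)$ into $(s+s^{-1})/2$. Hence $(s+s^{-1})^jq'$ and $(s+s^{-1})^jqq'$ have zero constant term for every $j$. The powers of $s+s^{-1}$ span the functions $s^j+s^{-j}$, so
\[
q'(1/s)=-q'(s),\qquad q(1/s)\,q'(1/s)=-q(s)\,q'(s).
\]
As $q'\ne0$, it follows that $q(s)=q(1/s)$. Differentiating gives $q'(s)=-s^{-2}q'(1/s)=s^{-2}q'(s)$, whence $q'=0$. This contradiction proves the lemma.

\medskip\noindent\textsl{$(b)$ implies $(d)$.}
The moments of $\xi(Y;\theta+v)$ under $P_\theta$ are real-analytic in $v\in\R$ by (A2). Hence the identity $\Lambda_\theta(s,v)=f_\theta(\Lambda_0(s,v))$ holds, as an identity of power series in $s$, for every real $v$. The coefficients of $f_\theta$ are smooth in $\theta$, because those of $\Lambda_\theta$ are.

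Differentiating $\int e^{s\xi(y;\theta)}p(y;\theta)$ in $\theta$ gives
\[
\partial_\theta\Lambda_\theta(s,0)=(\partial_s+\partial_v)\Lambda_\theta(s,0).
\]
Let $\chi$ be the formal series $\partial_\theta f_\theta$ at $\theta=0$. At $\theta=0$, the last identity says that $(\partial_s+\partial_v)\Lambda_0=\chi(\Lambda_0)$ on $v=0$. For general $\theta$ it then says that $(\partial_\theta f_\theta)(\Lambda_0)=f_\theta'(\Lambda_0)\chi(\Lambda_0)$ on $v=0$. Since $\Lambda_0(s,0)=I(0)s^2/2+\cdots$ is not zero,
\begin{equation}\label{flow}
\partial_\theta f_\theta(x)=\chi(x)f_\theta'(x),\qquad f_0(x)=x .
\end{equation}
Write $\chi(x)=cx+O(x^2)$.

Suppose first that $c=0$. If $\chi$ had a leading term $bx^l$ with $b\neq0$ and $l\ge2$, then (\ref{flow}) would give $f_\theta(x)=x+b\theta x^l+O(x^{l+1})$. The cumulants of $\xi(Y;\theta)$ of order below $2l$ would be constant, and the one of order $2l$ would be a nonconstant affine function of $\theta$. Then $E_\theta\xi^{2l}$ would be negative for some $\theta\in\R$, which is impossible. Thus $\chi=0$ and $\Lambda_\theta=\Lambda_0$, and the family is pivotal.

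Suppose next that $c\ne0$, and put $N=e^{c\theta}$. Solving recursively gives a unique formal series $\Phi(x)=x+\cdots$ with $cx\Phi'(x)=\chi(\Phi(x))$. By (\ref{flow}), both $f_\theta(\Phi(x))$ and $\Phi(Nx)$ are annihilated by $\partial_\theta-cx\partial_x$, and they agree at $\theta=0$. Therefore
\[
f_\theta(\Phi(x))=\Phi(Nx).
\]
Koenigs' theorem (Milnor 2006, Theorem 8.2) states that for a holomorphic germ $f$ with $f(0)=0$ and $|f'(0)|\ne0,1$, the equation $f(\Phi(x))=\Phi(f'(0)x)$ has a holomorphic solution $\Phi(x)=x+\cdots$. The formal solution is unique, so our $\Phi$ converges. With $\kappa(s,v)=\Phi^{-1}(\Lambda_0(s,v))$, we obtain, for every $\theta$ and $v$ and for small $s$,
\begin{equation}\label{sub}
\Lambda_\theta(s,v)=\Phi(N\kappa(s,v)).
\end{equation}

It remains to identify $\Phi$ and $\kappa$ as cumulant generating functions. Fix $v>0$, so that $m_0(v)\equiv E_0\xi(Y;v)<0$. By (\ref{sub}), the cumulant series of $\xi(Y;\theta+v)/\{Nm_0(v)\}$ tends to $\Phi$, coefficient by coefficient, as $N\to\infty$. By the method of moments, this variable converges in law to a variable $W$ with cumulant generating function $\Phi$, and $EW=1$. By (A1), the variable is at least $\xi(Y;\theta)/\{Nm_0(v)\}$, which has mean zero and variance $O(1/N)$. Hence $W\ge0$.

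Now let $v$ be arbitrary, and take $N=1/j$. The sum of $j$ independent copies of $\xi(Y;\theta+v)$ has cumulant series $j\Phi(\kappa/j)$, which tends to $\kappa$. The sums therefore converge to a law with cumulant generating function $\kappa(\cdot,v)$. A limit of sums of $j$ independent and identically distributed terms is infinitely divisible (Feller 1971, Section XVII.1). Let $L_v$ be the corresponding L\'evy process. Then (\ref{sub}) is exactly (\ref{levy}).

\medskip\noindent\textsl{$(d)$ implies $(c)$.}
In both cases $\Lambda_\theta=f_\theta(\Lambda_0)$ as power series in $s$, for all $v$. Here $f_\theta(x)$ is $x$ or $\Phi(e^{c\theta}\Phi^{-1}(x))$, where $\Phi$ is the cumulant generating function of $W$. Put $T=S-\xi_i$. The functions $Ee^{s\xi_i(v)}$ and $Ee^{sT(v)}$ are both functions of $\Lambda_0$, so their Jacobian in $(s,v)$ vanishes for small $s$. By independence, this means that
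\begin{equation}\label{jac}
E\{(S\xi_i'-\xi_iS')e^{sS}\}=E\{(T\xi_i'-\xi_iT')e^{sS}\}=0
\end{equation}
at every $v$. By (A2), the left side is holomorphic in a strip around the imaginary axis. Hence (\ref{jac}) holds for all imaginary $s$.

Let $\gamma$ be continuous with compact support, and let $v_x$ now denote the root of $S(v)=x$. The change of variable $x=S(v)$ shows that
\[
x\ \longmapsto\ E\big[\gamma(v_x)\{\xi_i(v_x)-x\,\xi_i'(v_x)/S'(v_x)\}\big]
\]
is integrable, and that its Fourier transform is the integral of $\gamma(v)$ times (\ref{jac}). The function is therefore zero almost everywhere. Since $0<\xi_i'/S'\le1$,
\[
|E\{\gamma(v_x)\xi_i(v_x)\}|\le|x|\sup|\gamma|\qquad\text{for almost all }x .
\]
The variable $\gamma(v_x)\xi_i(v_x)$ is bounded by a multiple of $M_i$. It is continuous in $x\in\R$, because $|v_x|\to\infty$ at the ends of the range of $S$. Letting $x\to0$ gives $E\{\gamma(\hat v)\xi_i(\hat v)\}=0$. As $\xi_i(\hat v)$ is integrable, $(c)$ follows.

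\medskip\noindent\textsl{$(c)$ implies $(a)$.} This is immediate from (\ref{bias}).

\medskip\noindent\textsl{$(a)$ implies $(b)$.}
Take $\beta=1$ and two-valued $Z_i$. The statistic $\psi(1)$ does not involve $a$, and it has all moments by (\ref{dom}). By (\ref{lr}), its mean is a real-analytic function of $a\in\R$. It vanishes on $\calA$, and hence everywhere. The $B_i$ are constant within each level, so (\ref{bias}) forces all of them to vanish. The two values of $Z_i$ are arbitrary, so this holds for every $a$ and every pair of levels.

If $g$ is the indicator of a bounded interval, the same argument shows that these $B_i$ vanish for every translate of $g$. Averaging over small translates produces a trimming function for which $(b)$ holds.

\subsection*{Proof of Proposition \ref{p3}}

\textsl{Pivotal families.}
If $y$ were an atom of $Y$, then $\xi(y;\theta)$ would be an atom of the common law of the score for every $\theta$. By (A1) this would give uncountably many atoms. Hence $F_\theta(y)=P_\theta(Y\le y)$ is continuous in $y$, and $F_\theta(Y)$ is uniform under $P_\theta$.

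Let $Q$ be the quantile function of the score, and let $\omega(t)=-\int_0^tQ$. The score is nondegenerate with mean zero, so $\omega$ is positive and continuous on $(0,1)$. Since $\xi$ is increasing in $y$,
\[
\partial_\theta F_\theta(y)=E_\theta\{\xi(Y;\theta)\mathrm{I}(Y\le y)\}=-\omega(F_\theta(y)).
\]
Put $\Gamma(t)=\int_{1/2}^t1/\omega$ and $\tau=\Gamma\circ F_0$. For almost every $y$ we have $0<F_\theta(y)<1$ for all $\theta$, and hence $\Gamma(F_\theta(y))=\tau(y)-\theta$. This proves $(i)$. Conversely, under $(i)$ the likelihood ratio of $P_{\theta+v}$ to $P_\theta$ is a function of $v$ and $\tau(Y)-\theta$, so the family is pivotal.

\medskip\noindent\textsl{Families of L\'evy type.}
We use (\ref{sub}), with $N=e^{c\theta}$. Since $E_\theta\xi(Y;\theta')=e^{c\theta}m_0(\theta'-\theta)$, differentiation in $\theta$ gives
\begin{equation}\label{covar}
\cov_\theta\{\xi(Y;\theta),\xi(Y;\theta+v)\}=N\{c\,m_0(v)-m_0'(v)\}.
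\end{equation}

We first show that $W=1$. Fix $v\ne0$, and put $X_N=\xi(Y;\theta)/N^{1/2}$ and $R_N=\xi(Y;\theta+v)/N$. As $N\to\infty$, (\ref{sub}) shows that their moments stay bounded, that $\var(X_N)=I(0)$, and that $\var(R_N)\to m_0(v)^2\var(W)$. By (\ref{covar}), their covariance tends to zero. Both are increasing functions of $Y$, so $(X_N-X_N^*)(R_N-R_N^*)\ge0$, where a star denotes an independent copy.

Any subsequential limit $(X,R)$ thus satisfies $(X-X^*)(R-R^*)=0$ almost surely. In other words, any two points of its support share a coordinate. Since $\var(X)>0$, two of these points differ in the first coordinate, and so agree in the second. Every other point differs from one of them in the first coordinate. Hence $R$ is constant, and $W=1$.

Now $\Lambda_\theta=N\Lambda_0$. After standardization, $\xi(Y;\theta)$ and $\xi(Y;\theta+v)$ are both asymptotically standard normal as $N\to\infty$, so their quantile functions have the same limit in $L^2(0,1)$. As they are increasing functions of one variable, their correlation tends to one. But by (\ref{covar}) this correlation does not depend on $\theta$, so it equals one.

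Taking $\theta=0$, we see that $\xi(Y;v)$ is almost surely an increasing affine function of $T=\xi(Y;0)$. By continuity, one null set serves for all $v$. Thus
\[
\xi(Y;\theta)=\eta'(\theta)\{T-E_\theta T\},\qquad\eta'>0,\quad\eta'(0)=1,
\]
and $T$ follows a natural exponential family with natural parameter $\eta$.

The ratio of the variances of $\xi(Y;\theta+v)$ and $\xi(Y;\theta)$ is free of $\theta$. Hence $\eta'(\theta+v)=\eta'(\theta)\eta'(v)$, and $\eta'(\theta)=e^{\alpha\theta}$ for some $\alpha$. From $I=\eta'\,\partial_\theta E_\theta T$ we get $\partial_\theta E_\theta T=I(0)e^{d\theta}$, where $d=c-\alpha$. If $d=0$, then $\xi'=e^{c\theta}[c\{T-I(0)\theta\}-I(0)]$ is positive for some $\theta$, contrary to (A1). So $d\ne0$, and $\tau=dT+I(0)$ has mean $\mu=I(0)e^{d\theta}$. With $p=1-\alpha/d$,
\[
\xi=d^{-1}e^{\alpha\theta}(\tau-\mu),\qquad
\xi'=e^{\alpha\theta}\{(1-p)\tau-(2-p)\mu\},\qquad \var_\theta(\tau)=\phi\mu^p
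\]
for a constant $\phi$. Here $p\ne2$, because $c=(2-p)d$. Letting $\mu\to\infty$ in (A1) gives $p<2$. Letting $\mu\to0$ gives $(1-p)\tau\le0$, and so $p\ge1$ since $\tau$ has a positive mean. The variance function determines a natural exponential family (J{\o}rgensen 1987), which proves $(ii)$.

Conversely, assume $(ii)$ with $\mu\propto e^{d\theta}$, and set $\alpha=(1-p)d$ and $c=(2-p)d$. Then $\tau(Y)$ is compound Poisson, with rate proportional to $\mu^{2-p}$ and with jumps of fixed shape and scale proportional to $\mu^{p-1}$. Hence $e^{\alpha\theta}\tau(Y)$ is distributed as a fixed compound Poisson process at time $e^{c\theta}$. The score $\xi(Y;\theta+v)$ is a linear combination of $e^{\alpha\theta}\tau(Y)$ and $e^{c\theta}$, with coefficients depending only on $v$. This is (\ref{levy}) with $W=1$.

Finally, the laws in $(i)$ have no atoms, while those in $(ii)$ with $p>1$ have both an atom and a continuous part. This gives the last two assertions.

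\subsection*{Proof of Proposition \ref{p4}}

Write $\psi^1$ for (\ref{psi}) with $g\equiv1$. Let $\Omega_A$ be the event that $\sum_i\xi(Y_i;-A)>0>\sum_i\xi(Y_i;A)$. These events increase with $A$, and $\hat a(b)$ exists exactly on their union $\Omega_\infty$, whatever the value of $b$. On $\Omega_\infty$, implicit differentiation gives
\begin{equation}\label{slope}
-\partial_b\psi^1(b)=\min_z\sum_{i=1}^k|\xi'(Y_i;\hat a(b)+Z_ib)|\,(Z_i-z)^2 .
\end{equation}
On $\Omega_A$ we have $|\hat a(b)|\le A+\max_i|Z_ib|$.

Almost surely $\xi(Y;-\infty)\ge0\ge\xi(Y;\infty)$. Otherwise $p(y;\theta)$ would tend to infinity on a set of positive measure, contrary to Fatou's lemma. Thus $\Omega_\infty$ contains, up to a null set, the event $\xi(Y_1;0)>0>\xi(Y_2;0)$. So some $\Omega_A$ has positive probability, and this remains true for all parameter values because the laws are equivalent. By (A1), (\ref{slope}) and compactness, there is $c_1>0$ such that in every window
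\[
E\inf_{|b-\beta|\le1}\{-\partial_b\psi^1(b)\}\ge c_1\sum_{i=1}^k(Z_i-\bar Z)^2 .
\]

For part $(a)$, let $P^b$ be the law of the window with $\theta_i=a_0+Z_ib$, where $a_0$ is the value of $a(\cdot)$ at its first point. For $b$ near $\beta$, the $\chi^2$-divergence of the true law from $P^b$ is $O\{(b-\beta)^2+n^{-2}\}$. By Proposition \ref{p2}$(c)$, both $\psi^1(b)$ and $\psi(b)$ have mean zero under $P^b$. By (\ref{dom}), their moments are bounded. The Cauchy--Schwarz inequality gives $E\psi^1(\beta)=O(1/n)$. With (B2), we obtain for $g\equiv1$ and small $t>0$ that
\begin{equation}\label{sign}
\pm E\Psi_n(\beta\pm t)\le-c_2t+O(1/n),\qquad\var\{\Psi_n(\beta\pm t)\}=O(1/n),
\end{equation}
where $c_2>0$. Take $t=Cn^{-1/2}$ with $C$ large. By Chebyshev's inequality, the continuous function $\Psi_n$ changes sign on $[\beta-t,\beta+t]$ with probability close to one.

If $\calA\supset[-A,A]$, then $\psi(b)-\psi^1(b)$ vanishes outside $\Omega_\infty\setminus\Omega_{A-C'}$, for a constant $C'$. By Dini's theorem, the probability of this event tends to zero as $A\to\infty$, uniformly on compact parameter sets. Comparison with $P^b$ gives $|E\{\psi(b)-\psi^1(b)\}|\le\epsilon_A(|b-\beta|+1/n)$, where $\epsilon_A\to0$. Hence (\ref{sign}) persists for large $A$, with $c_2/2$ in place of $c_2$.

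For part $(b)$, statement $(b)$ of Proposition \ref{p2} fails. So for infinitely many $k$ there are two-valued $Z_i$ such that, with $\beta=1$, the mean $E\psi(\beta)$ is nonzero for some $a\in\R$. Being analytic in $a$, it is nonzero for some $a\in\calA$. Use this $a$ and this design in every window. The function $\psi(b)$ is continuous, and near $\beta$ it is dominated by a multiple of $\sum_iM_i$. By the uniform law of large numbers, $\Psi_n$ stays away from zero on a neighborhood of $\beta$ with probability tending to one.

\subsection*{Proof of Proposition \ref{p5}}

Let $n^\delta\le k=O(n^{1/2})$, and keep the notation $P^\beta$. By (\ref{dom}), $|\psi(\beta)|\le|\sum_iZ_i\xi_i(0)|+C|S(0)|$, so $\psi(\beta)$ has fourth moment $O(k^2)$ under $P^\beta$. The $\chi^2$-divergence of the true law from $P^\beta$ is $O(k^3/n^2)$. Under the true law, $\psi(\beta)$ therefore has second moment $O(k)$ and mean $\sum_iZ_iB_i+O(k^2/n)$, where the $B_i$ refer to $P^\beta$. Summing over the windows gives
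\begin{equation}\label{mean}
\Psi_n(\beta)=n^{-1}\sum_{i=1}^nZ_iB_i+O_P(n^{-1/2}).
\end{equation}

In each window, $|\hat a(\beta)-a_0|\le1$ except with negligible probability, and $|\partial_b\hat a|\le\max|Z_i|$. So with probability tending to one, all the fitted indices for $|b-\beta|\le1$ lie in a fixed compact interval $\Theta_0$. Put $\omega_i=\min\{1,\inf_{\Theta_0}|\xi'(Y_i;\cdot)|\}$. Then (\ref{slope}) lies between
\[
k^{-1}\sum_{i<l}\omega_i\omega_l(Z_i-Z_l)^2\qquad\text{and}\qquad C\sum_iM_i .
\]
The lower bound is $O(k)$, and its mean is at least a positive multiple of $\sum_i(Z_i-\bar Z)^2$. By (B2) and Chebyshev's inequality, $-\Psi_n'$ lies between two positive constants on $[\beta-1,\beta+1]$ with probability tending to one. Since $\Psi_n(\beta)=o_P(1)$, the error $|\hat\beta-\beta|$ is of exact order $|\Psi_n(\beta)|$.

The sum $\sum_iG_i=kw$ has no diagonal terms. Hence $\beta\sum_iZ_i[s^rw^r]G_i=\sum_i\theta_i[s^rw^r]G_i$. If $\beta=0$, then $G_i=w$ for all $i$. In either case, Proposition \ref{p1} and (\ref{mean}) give part $(a)$.

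For part $(b)$, take a window that attains $r_*$, put $a=0$, $\beta=1$ and $Z_i=\theta_i$, and repeat it periodically. Then $n^{-1}\sum_iZ_iB_i$ is asymptotic to a nonzero multiple of $k^{-r_*}$. For growing $k$, the claim follows from (\ref{mean}). For large fixed $k$, it follows from the uniform law of large numbers as in Proposition \ref{p4}$(b)$.

For part $(c)$, expand to second order:
\[
J_\theta=I\,(s/2-v)+\tfrac12E(\xi'')v^2+E(\xi\xi')sv+\tfrac16E(\xi^3)s^2+\cdots .
\]
Put $x=s/2-v$ and $\nu=E(\xi'')/I$. The identity $E(\xi^3+3\xi\xi'+\xi'')=0$ gives
\begin{equation}\label{jet}
J_\theta/I=x+\tfrac12\lambda\,sx+\nu\,(x^2/2-s^2/24)+\cdots,\qquad I'/I=(\lambda-\nu)/2 .
\end{equation}
It follows that $[sw]G_i=I(\theta_i)\{\lambda(\theta_i)-\bar\lambda\}/(2\bar I)$. This proves (\ref{first}) and, on taking two-level windows, the criterion for $r_*=1$.

Suppose that $\lambda$ is constant and $\ln I$ is not affine. By (\ref{jet}), there are $\theta_0$ and $\theta_1$ with $\zeta=\nu(\theta_1)-\nu(\theta_0)\ne0$. Use $x=J_{\theta_0}/I(\theta_0)$ as the second coordinate, and let
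\[
D=J_{\theta_1}/I(\theta_1)-x=\zeta\,(x^2/2-s^2/24)+\cdots .
\]
In a two-level window, let $t$ be the share of the total information carried by level $\theta_1$. Then $w/\bar I=x+tD$, and $G_i=I(\theta_1)\{w/\bar I+(1-t)D\}$ at that level. By Lagrange inversion, $D$ in the coordinates $(s,w)$ is
\[
\sum_{l\ge0}\frac{(-t)^l}{(l+1)!}\,\partial_x^{\,l}(D^{l+1})\Big|_{x=w/\bar I}.
\]
Only $l\le2$ contributes to the coefficient of $s^2(w/\bar I)^2$. That coefficient is thus a quadratic in $t$, with leading term $2t^2[s^2x^4]D^3=-\zeta^3t^2/16$. It is nonzero for all but at most two values of $t$, and so $r_*=2$.

\end{document}
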